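\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\setenumerate[1]{label=(\arabic*)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gf}{\mathsf{g}}
\newcommand{\Li}{\mathsf{L}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\step}[1]{\textbf{Step~#1.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{\textbf{The limits of the Fourier slice method: lower bounds and rigidity for ridgelet transforms on Riemannian manifolds}}
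\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier slice method of Sonoda, Ishikawa and Ikeda gives a closed-form ridgelet transform for depth-2 networks on noncompact symmetric spaces. Its neurons are built from signed distances, so the same formula can be written on other manifolds. We determine how much of it survives. On the universal cover of a closed negatively curved manifold whose Liouville measure does not have maximal entropy, every such formula has relative error at least $1$, which is the error of the zero network. This holds for all choices of hypersurfaces, weight exponent and filter. By entropy rigidity, it covers every case that is not locally symmetric. For horospherical networks, the condition number on a ball grows exponentially with the radius. With no assumption on curvature or symmetry, we show that an exact scalar formula built on Laplace eigenfunctions forces the manifold to be harmonic. In arbitrary rank, the Hadamard manifolds with an exact formula of Helgason's form are precisely the products of symmetric spaces and harmonic manifolds.
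\end{abstract}

\section{Introduction}

A wide depth-2 network depends linearly on the distribution of its parameters. The ridgelet transform \citep{Murata,Candes} uses this linearity to write down a distribution that represents a given function. For data on a manifold, one would like to keep such a formula while choosing the geometry to fit the data. This study shows that the two aims are seldom compatible.

\subsection{Integral Representation on a Manifold}

On a noncompact symmetric space $G/K$, \citet{SII22,SII24} feed each neuron with the composite distance $\langle x,u\rangle$ and multiply its output by $e^{\varrho\langle x,u\rangle}$. They derive the ridgelet transform by the \emph{Fourier slice method}. In \citet[\S5.6]{SII24} they propose distances to general geometric objects as a template for other networks, and their conclusion asks which networks the method can produce. The following definition keeps the form of their construction and removes the group.

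Throughout, $X$ is a smooth, complete, connected Riemannian manifold of dimension $n\ge2$ with origin $o$.

\begin{definition}[Slice System]
A \emph{slice system} of rank $r$ on $X$ consists of
\begin{enumerate}
\item a compact metric space $B$ with a finite Borel measure $\nu$;
\item a continuous map $X\times B\to\RR^r$, $(x,u)\mapsto H_u(x)$, such that each $H_u$ is $C^2$, vanishes at $o$, and has components with orthonormal gradients;
\item a vector $\varrho\in\RR^r$ and a \emph{filter} $\kappa:\RR^r\to[0,\infty)$ such that $\kappa\dd\lambda$ is a tempered measure.
\end{enumerate}
The system is \emph{scalar} if $r=1$. Its network with activation function $\sigma$ is
\[
S[\gamma](x):=\int_{\RR^r\times B\times\RR}\gamma(a,u,b)\,\sigma(a\cdot H_u(x)-b)\,e^{\varrho\cdot H_u(x)}\dd a\dd\nu(u)\dd b .
\]
\end{definition}

In the scalar case, $H_u(x)-b$ is the signed distance from $x$ to the hypersurface $\{H_u=b\}$. On $G/K$ one takes $H_u(x)=\langle x,u\rangle$, and $\kappa$ is a multiple of $|\mathbf c|^{-2}$, where $\mathbf c$ is Harish-Chandra's function.

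\subsection{Ridgelet Transform and Reconstruction Error}

Let $\sharp$ denote the Fourier transform in $b$. For $f\in C_c^\infty(X)$, the Fourier slice method prescribes
\[
\widehat f(\lambda,u):=\int_X f(x)e^{(-i\lambda+\varrho)\cdot H_u(x)}\dd x,
\qquad
R[f;\rho]^\sharp(a,u,\omega):=\kappa(\omega a)\widehat f(\omega a,u)\overline{\rho^\sharp(\omega)} .
\]
We normalize $\rho$ by $\frac1{2\pi}\int\sigma^\sharp\overline{\rho^\sharp}|\omega|^{-r}\dd\omega=1$, with an absolutely convergent integral. As in \citet{SII24}, the convolution in $b$ is evaluated through its Fourier expression. The substitution $\lambda=\omega a$ gives
\[
S[R[f;\rho]](x)=N[f](x):=\int_{\RR^r\times B}\widehat f(\lambda,u)e^{(i\lambda+\varrho)\cdot H_u(x)}\kappa(\lambda)\dd\lambda\dd\nu(u).
\]
This integral converges by Lemma~\ref{lem:decay}, and it does not depend on $\sigma$ or $\rho$. Put
\[
Q(f):=\int_XN[f]\overline f\dd x=\int_{\RR^r\times B}|\widehat f|^2\kappa\dd\lambda\dd\nu .
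\]

\begin{definition}[Error and Condition Number]
For a nonempty open set $\Omega\subset X$, let $f$ range over the functions in $C_c^\infty(\Omega)$ with $\|f\|_2=1$, and put
\[
\err(\Omega):=\sup_f\|S[R[f;\rho]]-f\|_{L^2(\Omega)},\qquad A:=\inf_fQ(f),\qquad A':=\sup_fQ(f).
\]
We set $\cond(\Omega):=A'/A$, with the value $\infty$ if $A=0$ or $A'=\infty$. The system is \emph{exact} if $\err(X)=0$, or equivalently if $Q(f)=\|f\|_2^2$ on $C_c^\infty(X)$.
\end{definition}

Since $1-\err\le A\le A'\le1+\err$, we have
\begin{equation}\label{eq:err}
\err(\Omega)\ge1-\frac2{1+\cond(\Omega)} .
\end{equation}

\subsection{Scope and Contribution of This Study}

Theorem~5.2 of \citet{SII24} provides an exact system on every $G/K$. The Plancherel theorem of \citet{BKP} provides one on every simply connected harmonic manifold of purely exponential volume growth. We prove lower bounds and converses in three settings.
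\begin{enumerate}
\item \emph{Covers of closed negatively curved manifolds} (\S\ref{sec:closed}). Two closed geodesics with different Lyapunov sums force $\err(X)\ge1$ for every slice system. Together with entropy rigidity, this shows that the least possible error is $0$ for symmetric metrics and $1$ for all others.
\item \emph{Arbitrary complete manifolds} (\S\ref{sec:complete}). For scalar systems built on Laplace eigenfunctions, $\cond(X)^2$ is at least the best constant in the mean value inequality. Exactness therefore forces $X$ to be harmonic.
\item \emph{Hadamard manifolds of any rank} (\S\ref{sec:rank}). An exact system of Helgason's form exists if and only if $X$ is a product of symmetric spaces and harmonic manifolds.
\end{enumerate}
No differentiability in $u$ is assumed. This matters because Busemann functions are in general not smooth in the boundary variable.

\subsection{General Notations}

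We write $\BB(x,R)$ for a closed ball, $SX$ for the unit tangent bundle and $\gf^t$ for the geodesic flow. The uniform probability measure on $S_xX$ is $\omega_x$. The Liouville measure $\mathrm d\Li=\mathrm dx\dd\omega_x$ is invariant under $\gf^t$.

A \emph{distance function} is a $C^2$ function $\phi$ on $X$ with $|\nabla\phi|=1$. Its gradient lines are minimizing geodesics. We denote its gradient flow by $\Phi_t$ and the Jacobian of this flow by $J_t(x)=\exp\int_0^t\Delta\phi(\Phi_sx)\dd s$. For a unit vector $\theta\in\RR^r$, the function $\phi=\theta\cdot H_u$ is a distance function, and $H_u(\Phi_tx)=H_u(x)+t\theta$.

A \emph{Hadamard manifold} is complete, simply connected and nonpositively curved. For a point $\xi$ of its ideal boundary $\partial X$, the \emph{horofunction} $\phi_\xi$ is minus the Busemann function, normalized by $\phi_\xi(o)=0$. It is a concave distance function. For $v=\nabla\phi_\xi(x)$, put
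\[
U(v):=-\Hess\phi_\xi(x)|_{v^\perp}\ge0,\qquad \eta(v):=\tr U(v).
\]
Both are continuous on $SX$ \citep{Eschenburg,HIH}.

\section{Method}\label{sec:method}

All three cases start from one inequality, which we obtain in three steps: (Step~1) control the decay of $\widehat f$, (Step~2) shrink $f$ to a point, and (Step~3) move that point along a geodesic.

\subsection{Basic Steps to Bound the Condition Number}

\step1 We differentiate only along gradient lines, where a $C^2$ distance function behaves like a smooth one.

\begin{lemma}[Decay]\label{lem:decay}
On a compact set $X_0\subset X$, the Hessians of all distance functions on $X$ are uniformly bounded. For every integer $k\ge0$ and every smooth $f$ supported in $X_0$,
\[
|\lambda|^k|\widehat f(\lambda,u)|\le c_k\|f\|_{W^{k,1}},
\]
where $c_k$ is independent of $f$, $\lambda$ and $u$.
\end{lemma}

\begin{proof}
A distance function is $1$-Lipschitz, so
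\[
\delta-d(\cdot,\Phi_\delta x)\le\phi-\phi(x)\le d(\cdot,\Phi_{-\delta}x)-\delta,
\]
with equality at $x$. A small fixed $\delta$ gives the Hessian bound. Thus $\Phi_tx$ and $J_t(x)$ come from the geodesic and Jacobi equations with locally bounded initial data. All their $t$-derivatives are therefore locally bounded, uniformly in $\phi$. For $\lambda=|\lambda|\theta$ and $\phi=\theta\cdot H_u$, a change of variables gives
\[
e^{(i|\lambda|-\varrho\cdot\theta)t}\widehat f(\lambda,u)=\int_Xf(\Phi_tx)J_t(x)e^{(-i\lambda+\varrho)\cdot H_u(x)}\dd x .
\]
Differentiate $k$ times at $t=0$.
\end{proof}

The Hessian bound also shows that $\nabla H_u(x)$ is jointly continuous.

\step2 A finite condition number forces the weighted normals of the neurons to be evenly spread at every point.

\begin{lemma}[Equidistribution]\label{lem:equi}
Suppose $\cond(\Omega)<\infty$. There is a finite measure $\tau$ on $\Sph^{r-1}$ such that, for every $x\in\Omega$, the image of $e^{2\varrho\cdot H_u(x)}\dd\tau(\theta)\dd\nu(u)$ under $(\theta,u)\mapsto\nabla(\theta\cdot H_u)(x)$ lies between $A\omega_x$ and $A'\omega_x$. If $\kappa$ vanishes outside a closed cone, then $\tau$ is supported in that cone.
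\end{lemma}

\begin{proof}
Take $x\in\Omega$ and $g\in C_c^\infty(T_xX)$, with Euclidean Fourier transform $\widetilde g$. For small $\epsilon>0$, put $f_\epsilon(\exp_xy):=g(y/\epsilon)$. Then $\epsilon^{-n}\|f_\epsilon\|_2^2\to\|g\|_2^2$. By Taylor's formula and the Hessian bound,
\[
G_\epsilon(\lambda,u):=\epsilon^{-n}|\widehat{f_\epsilon}(\lambda/\epsilon,u)|\longrightarrow e^{\varrho\cdot H_u(x)}\bigl|\widetilde g(\nabla(\lambda\cdot H_u)(x))\bigr|
\]
locally uniformly on $\RR^r\times B$. Lemma~\ref{lem:decay} gives $G_\epsilon\le c'_k(1+|\lambda|)^{-k}$ for every $k$. With $\mathrm d\mu_\epsilon:=\epsilon^{n-r}\kappa(\lambda/\epsilon)\dd\lambda$, we have
\[
\epsilon^{-n}Q(f_\epsilon)=\int G_\epsilon^2\dd\mu_\epsilon\dd\nu .
\]

First choose $g$ with $|\widetilde g|\ge1$ on the unit ball. Since $\nu\ne0$, the upper bound on $Q$ gives $\mu_\epsilon(|\lambda|\le1)\le c$ for all small $\epsilon$. Hence, for $s\ge1$,
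\[
\mu_\epsilon(|\lambda|\le s)=s^n\mu_{\epsilon/s}(|\lambda|\le1)\le cs^n .
\]
Along a sequence $\epsilon\to0$, the measures $\mu_\epsilon$ converge vaguely to a tempered measure $\mu_0$. We use this one sequence for all $x$ and $g$.

Let $m_x$ be the image of $e^{2\varrho\cdot H_u(x)}\dd\mu_0\dd\nu$ under $(\lambda,u)\mapsto\nabla(\lambda\cdot H_u)(x)$. The decay of $G_\epsilon$ allows us to pass to the limit, and we get
\[
A\|g\|_2^2\le\int|\widetilde g|^2\dd m_x\le A'\|g\|_2^2 .
\]
This extends to Schwartz functions $g$, and in particular to arbitrary $\widetilde g\in C_c^\infty$. So $(2\pi)^nm_x$ lies between $A$ and $A'$ times Lebesgue measure. As $|\nabla(\lambda\cdot H_u)|=|\lambda|$, we may take for $\tau$ a constant multiple of the radial projection of $\mu_0|_{\{0<|\lambda|\le1\}}$.
\end{proof}

\step3 For $z=(x,\theta,u)\in X\times\Sph^{r-1}\times B$ and $\phi=\theta\cdot H_u$, put
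\[
\pi(z):=\nabla\phi(x),\qquad j_t(z):=e^{2t\varrho\cdot\theta}J_t(x),\qquad \mathrm d\Lambda(z):=e^{2\varrho\cdot H_u(x)}\dd x\dd\tau\dd\nu .
\]

\begin{lemma}[Transport Inequality]\label{lem:transport}
Suppose $\cond(\Omega)<\infty$. If $E\subset SX$ is a Borel set and $\gf^tE$ lies over $\Omega$, then
\[
A\,\Li(E)\le\int_{\pi^{-1}E}j_t\dd\Lambda\le A'\,\Li(E).
\]
\end{lemma}

\begin{proof}
We have $\nabla\phi(\Phi_tx)=\gf^t\nabla\phi(x)$. The change of variables $x\mapsto\Phi_tx$ therefore identifies the integral with $\Lambda(\pi^{-1}\gf^tE)$. Now apply Lemma~\ref{lem:equi} and $\Li(\gf^tE)=\Li(E)$.
\end{proof}

\section{Case I: NN on the Cover of a Closed Negatively Curved Manifold}\label{sec:closed}

In this section, $X$ is the universal cover of a closed manifold $M$ of negative sectional curvature. The class contains arbitrarily small smooth perturbations of hyperbolic space.

\subsection{Lyapunov Sums}

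For a closed geodesic $\alpha$ of $M$, let $\chi(\alpha)$ be the average of $\eta$ along $\alpha$. It is the sum of the positive Lyapunov exponents of $\alpha$. It does not depend on the orientation, by Lemma~\ref{lem:reverse}.

We identify the normal Jacobi fields along $v$ with $v^\perp\oplus v^\perp=E^s\oplus E^u$, where
\[
E^s=\{(w,-U(v)w)\},\qquad E^u=\{(w,U(-v)w)\}.
\]
At $v=\nabla\phi(x)$, a distance function determines the subspace $P_x:=\{(w,\Hess\phi(x)w):w\perp v\}$. We say that $\phi$ \emph{splits at} $x$ if $P_x=(P_x\cap E^s)\oplus(P_x\cap E^u)$. The next lemma is proved in Appendix~\ref{sec:split}.

\begin{lemma}\label{lem:split}
If a distance function $\phi$ with $\phi(o)=0$ splits at almost every point, then $\phi$ or $-\phi$ is a horofunction.
\end{lemma}

\subsection{Lower Bound}

\begin{theorem}[Failure of Reconstruction]\label{thm:closed}
\leavevmode
\begin{enumerate}
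\item Let $\alpha_1,\alpha_2$ be closed geodesics of $M$. There is $c>0$ such that every scalar system made of horofunctions satisfies, for every $R>0$,
\[
\cond(\operatorname{int}\BB(o,R))\ge c\,\exp\bigl(\tfrac12|\chi(\alpha_1)-\chi(\alpha_2)|R\bigr).
\]
\item If a scalar system has $\cond(X)<\infty$, then $H_u$ or $-H_u$ is a horofunction for $\nu$-almost every $u$.
\item If $\chi$ is not constant, then every slice system, of any rank, has $\cond(X)=\infty$ and $\err(X)\ge1$.
\end{enumerate}
\end{theorem}

In other words, a mismatch between two closed geodesics cannot be repaired by any choice of $H$, $\nu$, $\varrho$ and $\kappa$. Part~(1) applies even when the system is tuned to the ball. Part~(2) applies to hyperbolic space itself. There it shows that a scalar system of signed distances to Poincar\'e hyperplanes, the objects used by \citet{Ganea}, has error at least $1$.

\begin{proof}
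\step1 \emph{Test on a closed geodesic.} Suppose that $\cond(\Omega)<\infty$ and that, for some $h\in\RR$ and $\tau\times\nu$-almost every $(\theta,u)$, there is a sign such that
\begin{equation}\label{eq:horo}
\pm\theta\cdot H_u\text{ is a horofunction}\quad\text{and}\quad 2\varrho\cdot\theta=\pm h .
\end{equation}
According to this sign, and with $v=\pi(z)$,
\[
j_t(z)=\exp\int_0^t\bigl(h-\eta(\gf^sv)\bigr)\dd s\qquad\text{or}\qquad j_t(z)=\exp\int_0^t\bigl(\eta(-\gf^sv)-h\bigr)\dd s .
\]
Let $v_0$ be tangent to a lift of a closed geodesic $\alpha$. Let $T$ be a multiple of its length such that $v_0$ and $\gf^{\pm T}v_0$ lie over $\Omega$. At $v=v_0$, both expressions give $j_T+j_{-T}=2\cosh((h-\chi(\alpha))T)$. Both are continuous in $v$. Apply Lemma~\ref{lem:transport} at the times $0$ and $\pm T$ to neighborhoods $E$ shrinking to $v_0$. We obtain
\begin{equation}\label{eq:cosh}
\cond(\Omega)\ge\cosh\bigl((h-\chi(\alpha))T\bigr).
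\end{equation}

In part~(1), condition \eqref{eq:horo} holds with $h=2\varrho$. One of the two geodesics has $|h-\chi(\alpha_i)|\ge\frac12|\chi(\alpha_1)-\chi(\alpha_2)|$. For $R>R_0$ we can take $T\ge R-R_0$, where $R_0$ depends only on $o$ and the two geodesics. For $R\le R_0$ we use $\cond\ge1$. This proves~(1).

\step2 \emph{Show that the distance functions split.} Now take any system with $\cond(X)<\infty$. By Lemma~\ref{lem:transport} and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{k\to\infty}\,\bigl(j_k(z)+j_{-k}(z)\bigr)<\infty\qquad\text{for $\Lambda$-almost every }z .
\end{equation}
The Liouville measure of $M$ is ergodic, and $\pi_*\Lambda\le A'\Li$. So, for almost every $z$, Oseledets' theorem applies at $v=\pi(z)$ with the Lyapunov exponents of that measure. Fix such a $z$ that also satisfies \eqref{eq:fatou}.

Let $\mathsf D$ be the operator on $E^s\oplus E^u$ that multiplies each Oseledets space by its exponent. Extend it as a derivation to the $(n-1)$th exterior power. Its eigenspaces there are the Oseledets spaces of that power. Let $p$ be an $(n-1)$-vector representing $P_x$, and let $\ell_-\le\ell_+$ be the extreme eigenvalues that occur in the decomposition of $p$.

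The Hessian bound of Lemma~\ref{lem:decay} is uniform on $X$, because $M$ is compact. Hence $J_t(x)$ is comparable to the volume expansion of $\mathrm d\gf^t$ on $P_x$, and $t^{-1}\log J_t(x)\to\ell_\pm$ as $t\to\pm\infty$. Now \eqref{eq:fatou} gives $\ell_+\le-2\varrho\cdot\theta\le\ell_-$, so
\begin{equation}\label{eq:eigen}
\mathsf Dp=-2(\varrho\cdot\theta)\,p .
\end{equation}
Thus $P_x$ is invariant under $e^{s\mathsf D}$ for all $s$. It is therefore the sum of its intersections with the Oseledets spaces, and $\theta\cdot H_u$ splits at $x$.

\step3 \emph{Reduce to horofunctions.} By Fubini's theorem and Lemma~\ref{lem:split}, one of $\pm\theta\cdot H_u$ is a horofunction for almost every $(\theta,u)$. Since $\tau\ne0$, this proves~(2). According to the sign, $P_x=E^s$ or $P_x=E^u$. So \eqref{eq:eigen} yields \eqref{eq:horo}, where $h$ is the sum of the positive Liouville exponents. Letting $T\to\infty$ in \eqref{eq:cosh} shows that $\chi(\alpha)=h$ for every $\alpha$. With \eqref{eq:err}, this proves~(3).
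\end{proof}

\subsection{Literature in Entropy Rigidity}

Suppose that $\chi$ is a constant $h$. Periodic measures are dense among the invariant probability measures \citep{Sigmund}, so $\eta$ has mean $h$ for all of these. Ruelle's inequality and Pesin's formula then show that the Liouville measure has maximal entropy.

\emph{Entropy rigidity} is the statement that a closed negatively curved manifold with this property is locally symmetric. It is due to \citet{Katok} for surfaces and to \citet{Humbert} near real and complex hyperbolic metrics. The recent preprint \citet{OpenAI} proves it in all dimensions $n\ge3$. We use it only in the following corollary.

\begin{corollary}[Zero--One Law]
The minimum of $\err(X)$ over all slice systems is $0$ if $M$ is locally symmetric, and $1$ otherwise.
\end{corollary}

\begin{proof}
In the symmetric case, use the system of \citet{SII24}. Otherwise $\chi$ is not constant, and Theorem~\ref{thm:closed} gives $\err(X)\ge1$. The filter $\kappa=0$ attains this value.
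\end{proof}

\section{Case II: NN on a Complete Manifold}\label{sec:complete}

We now drop all assumptions on curvature and isometries.

\subsection{Network Design}

On $G/K$, the transform $\widehat f$ counts as a Fourier transform because its plane waves are Laplace eigenfunctions. We consider this property, and an alternative that does not mention the Laplacian.

\begin{definition}
A slice system is \emph{spectral} if every $e^{(i\lambda+\varrho)\cdot H_u}$ is an eigenfunction of $\Delta$ with real eigenvalue. Equivalently, $\Delta H_u=-2\varrho$ for all $u$, and the eigenvalue is then $-|\lambda|^2-|\varrho|^2$. A scalar system is \emph{irredundant} if $\kappa=0$ on $(-\infty,0)$ and $u\mapsto\nabla H_u(x)$ is injective for every $x$.
\end{definition}

A manifold is \emph{harmonic} if local harmonic functions have the mean value property on small geodesic spheres. This is equivalent to the volume density in normal coordinates being radial \citep{Willmore}. To measure the failure of the property, let $\mathcal M(X)\in[1,\infty]$ be the least constant such that
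\[
|\psi(x)|^2\le\frac{\mathcal M(X)}{\operatorname{vol}\BB(x,R)}\int_{\BB(x,R)}|\psi|^2
\]
for every ball and every $\psi$ that is harmonic near it.

\subsection{Lower Bound}

We need a standard consequence of finite propagation speed \citep{CGT}.

\begin{lemma}\label{lem:wave}
Let $L=-\Delta-|\varrho|^2$ and $F(\lambda)=\int q(t)\cos(\lambda t)\dd t$, where $q$ is smooth, even and supported in $[-R,R]$. For every $x$ there is a smooth function $k$, supported in $\BB(x,R)$, such that
\[
\int_Xk\psi=F(\lambda)\psi(x)
\]
whenever $\lambda\in\mathbb C$ and $L\psi=\lambda^2\psi$ near that ball.
\end{lemma}

\begin{proof}
Take $k=\int q(t)\cos(t\sqrt L)\delta_x\dd t$. Applying $L$ replaces $q$ by $-q''$, so $k$ is smooth by elliptic regularity. Finite propagation speed gives the support. It also shows that the wave with initial data $(\psi,0)$ has the value $\cos(\lambda t)\psi(x)$ at $x$ for $|t|\le R$.
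\end{proof}

\begin{theorem}[Mean Value Bound]\label{thm:complete}
\leavevmode
\begin{enumerate}
\item Every spectral scalar system satisfies $\cond(X)\ge\sqrt{\mathcal M(X)}$.
\item If $X$ has an exact scalar system that is spectral or irredundant, then $X$ is harmonic and diffeomorphic to $\RR^n$.
\end{enumerate}
\end{theorem}

In other words, harmonicity is necessary for the Plancherel formula of \citet{BKP}, whose system is both spectral and irredundant. This remains so if horospheres are replaced by other hypersurfaces.

\begin{proof}
\step1 \emph{Apply the upper bound on $Q$ to a ball.} Suppose that the system is spectral and $K:=\cond(X)<\infty$. Put $m(y):=\int e^{2\varrho H_u(y)}\dd\nu$. The total masses in Lemma~\ref{lem:equi} show that $m(y)\ge m(x)/K$ for all $x,y$.

Fix a ball $\BB=\BB(x,R)$, of volume $V$. Replacing $H_u$ by $H_u-H_u(x)$ and $\nu$ by $e^{2\varrho H_u(x)}\nu$ changes neither $Q$ nor $m$. We may also move a constant from $\nu$ to $\kappa$. So we assume that $H_u(x)=0$ and $\nu(B)=m(x)=1$. Put
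\[
F(\lambda):=\int_B\int_\BB\cos(\lambda H_u(y))\,e^{\varrho H_u(y)}\dd y\dd\nu(u).
\]
This is the cosine transform of an even measure on $[-R,R]$. For real $\lambda$, it is the $\nu$-average of $\operatorname{Re}\widehat{1_\BB}(\lambda,\cdot)$. The upper bound on $Q$ extends to $1_\BB$ by Fatou's lemma. Jensen's inequality and a direct evaluation now give
\begin{equation}\label{eq:F}
\int_\RR F^2\kappa\dd\lambda\le A'V,\qquad F(i\varrho)=\int_\BB\frac{1+m(y)}2\dd y\ge\frac V{\sqrt K}.
\end{equation}

\step2 \emph{Apply the lower bound on $Q$ to a wave kernel.} Convolve the even measure with a smooth even probability density supported in $[-\delta,\delta]$. The resulting cosine transform $F_\delta$ satisfies $|F_\delta|\le|F|$ on $\RR$, and $F_\delta(i\varrho)\to F(i\varrho)$ as $\delta\to0$. Let $k_\delta$ be the function given by Lemma~\ref{lem:wave}. Since the system is spectral, $\widehat{k_\delta}(\lambda,u)=F_\delta(\lambda)$. Hence $A\|k_\delta\|_2^2\le Q(k_\delta)\le A'V$.

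A harmonic function $\psi$ satisfies $L\psi=(i\varrho)^2\psi$. For small $\delta$, the Cauchy--Schwarz inequality therefore gives
\[
|F_\delta(i\varrho)\psi(x)|^2=\Bigl|\int k_\delta\psi\Bigr|^2\le KV\int_{\BB(x,R+\delta)}|\psi|^2 .
\]
Letting $\delta\to0$ and using \eqref{eq:F}, we get $|\psi(x)|^2\le K^2V^{-1}\int_\BB|\psi|^2$. This proves~(1).

\step3 \emph{Treat the exact case.} Suppose first that the system is exact and irredundant. Then $\tau$ is concentrated at $\theta=1$, and $\pi$ is injective on $X\times\{1\}\times B$. By Lemma~\ref{lem:transport}, $j_t-1$ has zero $\Lambda$-integral over every compact subset of this space. So $j_t=1$ almost everywhere for all rational $t$, and $\Delta H_u=-2\varrho$ for almost every $u$. This equation passes to locally uniform limits. Thus the system is spectral once $B$ is replaced by the support of $\nu$.

In both cases, part~(1) gives $\mathcal M(X)=1$. Apply the defining inequality to $1+s\psi$, with $\psi$ real, and let $s\to0$ from both sides. It follows that $\psi(x)$ equals the mean of $\psi$ on $\BB(x,R)$. Differentiating in $R$ gives the mean value property on small spheres.

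Finally, by Lemma~\ref{lem:equi} the vectors $\pm\nabla H_u(x)$ are dense in $S_xX$. They generate minimizing rays, so every geodesic from $x$ is minimizing. Hence $\exp_x$ is a diffeomorphism.
\end{proof}

\section{Case III: NN on a Hadamard Manifold of Any Rank}\label{sec:rank}

In this section, $X$ is a Hadamard manifold. Its \emph{rank} is the least dimension of the space of parallel Jacobi fields along a geodesic. Rank is additive under products. For a symmetric space it equals the largest dimension of a flat.

\subsection{Network Design}

The next definition records how the composite distance on $G/K$ parametrizes the horospheres. There, $\cone$ is the closed Weyl chamber.

\begin{definition}[Composite System]
A slice system is \emph{composite} if $r=\rank X$, the space $B$ is connected, and there is a closed convex cone $\cone\subset\RR^r$ with nonempty interior such that
\begin{enumerate}[label=(\roman*)]
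\item for every $u$ and every unit vector $\theta$, the function $\theta\cdot H_u$ is a horofunction if and only if $\theta\in\cone$;
\item every horofunction has this form, and it determines $\theta$.
\end{enumerate}
The system is \emph{one-sided} if $\kappa$ vanishes outside $\cone$.
\end{definition}

\subsection{Classification}

We use the following theorem of \citet{Eberlein}. If the boundary of an irreducible Hadamard manifold has a nonempty proper closed subset that is invariant under all geodesic symmetries, then the manifold is a symmetric space.

\begin{theorem}[Classification]\label{thm:rank}
The following are equivalent.
\begin{enumerate}
\item $X$ has an exact one-sided composite system.
\item $X$ has an exact spectral composite system.
\item $X$ is a Riemannian product whose factors are Euclidean spaces, symmetric spaces of noncompact type, or harmonic Hadamard manifolds.
\end{enumerate}
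\end{theorem}

In other words, the only way to enlarge the class in \citet[Theorem~5.2]{SII24}, within this form, is to add harmonic factors.

\begin{proof}
$(3)\Rightarrow(1)$. On $\RR^k$, take $B$ to be a point, $H(x)=x$ and $\cone=\RR^k$. On $G/K$, use the Plancherel theorem over the positive chamber \citep[Ch.~III, Theorem~1.5]{Helgason}. A nonflat harmonic Hadamard manifold has rank one and purely exponential volume growth \citep{Knieper}. By \citet[Theorem~1.2]{BKP}, it has an exact system with $B=\partial X$, $H_u=\phi_u$ and filter supported in $\cone=[0,\infty)$.

The horofunctions of a product are exactly the functions
\begin{equation}\label{eq:product}
\sum_js_j\phi_j(x_j),\qquad s_j\ge0,\quad\sum_js_j^2=1,
\end{equation}
where each $\phi_j$ is a horofunction of the $j$th factor. So the product of the systems above is composite, one-sided and exact.

$(1)\Rightarrow(2)$. For $v\in SX$, let $\Theta(v)$ be the vector $\theta$ that (ii) assigns to the horofunction with gradient $v$. The map $\Theta$ is continuous, by uniqueness and compactness. For $\theta\in\cone$,
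\[
j_t(z)=\exp\int_0^t(2\varrho\cdot\Theta-\eta)(\gf^sv)\dd s
\]
is a continuous function of $v=\pi(z)$ alone. Lemma~\ref{lem:transport} with $A=A'=1$ shows that this function is identically $1$. Thus $\eta=2\varrho\cdot\Theta$, which says that $\theta\cdot(\Delta H_u+2\varrho)=0$ for all $u$ and all $\theta\in\cone$. Since $\cone$ spans $\RR^r$, the system is spectral.

$(2)\Rightarrow(3)$. \step1 \emph{Split the manifold.} Every horofunction has constant Laplacian, so $\eta(v)$ depends only on the forward endpoint of $v$. Lemma~\ref{lem:reverse} then gives $\eta(v)=\eta(-v)$. Each de Rham factor inherits both properties. The level sets of $\eta$ in its boundary are therefore closed and invariant under geodesic symmetries. By Eberlein's theorem,
\[
X=Y_0\times Y_1\times\dots\times Y_l,
\]
where $Y_0$ is symmetric and contains the Euclidean factor, and $\eta$ is a constant $h_j$ on $SY_j$ for $j\ge1$. We have $h_j>0$, since otherwise $U=0$ and $Y_j$ is flat by the Riccati equation. It remains to show that these $Y_j$ are harmonic.

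\step2 \emph{Split the system.} By \eqref{eq:product}, we can write $H_u=\sum_jH_u^j(x_j)$, where $\lambda\cdot H_u^j$ is a nonnegative multiple of a horofunction for every $\lambda\in\cone$. For $j\ge1$, put $\beta_j(u):=-\Delta H_u^j/h_j$. This is a constant vector that depends continuously on $u$, and the multiple in question is $\lambda\cdot\beta_j(u)$. Hence $|\nabla(\lambda\cdot H_u^j)|^2=(\lambda\cdot\beta_j)^2$ on $\cone$, and so on all of $\RR^r$. It follows that
\begin{equation}\label{eq:squares}
|\lambda|^2=q_0(\lambda)+\sum_{j=1}^l(\lambda\cdot\beta_j)^2,\qquad q_0(\lambda):=|\nabla(\lambda\cdot H_u^0)|^2 .
\end{equation}

For $\lambda,\lambda'\in\cone$, let $W,W'$ be the gradients of $\lambda\cdot H_u^0$ and $\lambda'\cdot H_u^0$. Their inner product is constant and $\nabla_WW=0$, so $\langle\nabla_WW',W\rangle=0$. Since $\lambda'\cdot H_u^0$ is concave, $\nabla_WW'=0$. These fields are thus parallel along one another, and they are tangent to flats of dimension $\rank q_0$. Consequently $\rank q_0\le\rank Y_0\le r-l$.

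Now \eqref{eq:squares} writes $|\lambda|^2$ as a sum of at most $r$ squares of linear forms. Those forms must be orthonormal. Writing $X=Y_1\times Z$, we conclude that
\[
H_u(y,z)=\phi_u(y)\,\beta_1(u)+H'_u(z),\qquad H'_u\perp\beta_1(u),
\]
where $\phi_u$ is a horofunction of $Y_1$.

By (i) and \eqref{eq:product}, the unit vector $\beta=\beta_1(u)$ satisfies $\cone=[0,\infty)\beta\oplus(\cone\cap\beta^\perp)$. Two distinct unit vectors $\beta,\beta'$ with this property are orthogonal. Indeed, $s:=\beta\cdot\beta'$ lies in $[0,1)$. Projecting $\beta'$ onto $\beta^\perp$ and then onto $\beta'^\perp$ gives $s^2\beta'-s\beta\in\cone$. Its inner product with $\beta$ is $s^3-s$, and this must be nonnegative, so $s=0$. As $B$ is connected, $\beta_1$ is independent of $u$.

\step3 \emph{Isolate one factor.} Write $\lambda=s\beta_1+\lambda'$ and $\varrho=\varrho_1\beta_1+\varrho'$ with $\lambda',\varrho'\perp\beta_1$. Then $\Delta\phi_u=-2\varrho_1$ and $\Delta H'_u=-2\varrho'$. Lemma~\ref{lem:wave}, applied on $Z$, gives $k\in C_c^\infty(Z)$ of norm one whose transform is a function $F(|\lambda'|)$ independent of $u$. If $Z$ is a point, take $k=1$. Exactness for $f\otimes k$, with $f\in C_c^\infty(Y_1)$, reads
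\[
\|f\|_2^2=\int_{\RR\times B}|\widehat f(s,u)|^2\kappa_1(s)\dd s\dd\nu,\qquad
\kappa_1(s):=\int_{\beta_1^\perp}|F(|\lambda'|)|^2\kappa(s\beta_1+\lambda')\dd\lambda' .
\]
So $Y_1$ has an exact spectral scalar system, and it is harmonic by Theorem~\ref{thm:complete}. The same argument applies to every $Y_j$ with $j\ge1$.
\end{proof}

The harmonic factors cannot be omitted, because nonsymmetric examples exist, the smallest known one having dimension seven \citep{DR}. If $X$ is homogeneous, every nonsymmetric irreducible factor is a Damek--Ricci space \citep{Heber}. Harmonic manifolds of dimension at most five are locally symmetric \citep[see][]{Nikolayevsky}. For $n\le5$, the conditions of Theorem~\ref{thm:rank} therefore hold only on symmetric spaces.

\section{Literature Overview}

\subsection{Fourier Inversion beyond Symmetric Spaces}

Helgason's transform was extended to Damek--Ricci spaces by \citet{ACB}, and to harmonic manifolds of purely exponential volume growth by \citet{BKP}. These works, like \citet{SII22,SII24}, start from the geometry and derive a formula. We are not aware of an earlier converse, or of a lower bound for the error of such formulas on other manifolds.

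\subsection{Rigidity of Horospheres}

A manifold is \emph{asymptotically harmonic} if $\eta$ is constant. Closed negatively curved manifolds with this property are locally symmetric \citep{FL,BFL,BCG}. \citet{KPP} treat closed rank one manifolds on which $\eta$ is reversible and invariant under the flow. \citet{Ledrappier} relates asymptotic harmonicity to the coincidence of natural measures at infinity. These results take horospheres as given. In Theorems~\ref{thm:closed}(2),(3) and~\ref{thm:complete} the hypersurfaces are arbitrary, and their geometry has to be recovered from $Q$.

Several of our tools are classical. Lemma~\ref{lem:equi} is a computation of a principal symbol at low regularity. The two-sided estimate in Theorem~\ref{thm:complete} is modeled on the extremal property of Christoffel functions. Appendix~\ref{sec:split} uses the cross ratio at infinity, for which see \citet{Otal}.

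\section{Discussion}

The obstruction has a simple source. Reconstruction at high frequencies requires the weighted normals of the neurons to reproduce the Liouville measure. The geodesic flow preserves that measure, so the weight $e^{2\varrho\cdot H_u}$ has to cancel the volume distortion along gradient lines. In the setting of \S\ref{sec:closed}, the weight is forced to grow at a single rate, while each closed geodesic imposes its own.

Our bounds concern formulas with an exponential weight and a filter in $\lambda$, which is the form the Fourier slice method produces. They do not say that the networks fail to be universal, or that $S$ has no right inverse of another kind. Two questions remain open. We do not know whether the exponent in Theorem~\ref{thm:closed}(1) is optimal. Outside the setting of \S\ref{sec:closed}, we also do not know whether an exact scalar system that is neither spectral nor irredundant forces harmonicity.

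\section{Conclusion}

A reconstruction formula of Fourier slice type is a rigid property of the input geometry. It can fail completely after an arbitrarily small change of the metric, and in the classes of Table~\ref{tab:summary} it holds only on symmetric spaces, harmonic manifolds and their products.

\begin{table}[h]
\small\centering
\begin{tabular}{lll}
\toprule
input space $X$ & slice systems & result\\
\midrule
\S\ref{sec:closed}. cover of closed negatively curved $M$ & all & $\err\ge1$ unless $\chi$ is constant\\
\S\ref{sec:complete}. complete manifold & scalar, spectral & $\cond\ge\sqrt{\mathcal M(X)}$\\
\S\ref{sec:complete}. complete manifold & scalar, irredundant & exact only if $X$ is harmonic\\
\S\ref{sec:rank}. Hadamard manifold & one-sided composite & classified by Theorem~\ref{thm:rank}\\
\bottomrule
\end{tabular}
\caption{Limits of the Fourier slice method obtained in this study.}\label{tab:summary}
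\end{table}

\appendix

\section{Reversing a Geodesic}

The following is a regularized form of a well-known identity for the Riccati equation.

\begin{lemma}\label{lem:reverse}
On a Hadamard manifold, suppose that $\eta(\pm\gf^tv)$ is bounded for $t\ge0$. Then
\[
\lim_{T\to\infty}\frac1T\int_0^T\bigl(\eta(\gf^tv)-\eta(-\gf^tv)\bigr)\dd t=0 .
\]
\end{lemma}

\begin{proof}
In a parallel frame, $U_\pm(t):=U(\pm\gf^tv)$ satisfy $U_\pm'=\pm(U_\pm^2+\mathcal K)$, where $\mathcal K$ is the Jacobi operator. So $D:=U_++U_-$ satisfies $D'=U_+D-DU_-$. For $\delta>0$,
\[
\bigl(\log\det(D+\delta)\bigr)'=\tr(U_+-U_-)-\delta\tr\bigl[(D+\delta)^{-1}(U_+-U_-)\bigr].
\]
The last term has absolute value at most $n\delta$, because $-D\le U_+-U_-\le D$. The function $\log\det(D+\delta)$ is bounded. Average over $[0,T]$, let $T\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:split}}\label{sec:split}

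Put $\Sigma:=\{\phi=0\}$. The gradient flow identifies $\Sigma\times\RR$ with $X\cong\RR^n$. Hence $\Sigma$ is connected and noncompact. We show that $\Sigma$ would be compact if neither $\phi$ nor $-\phi$ were a horofunction.

\step1 \emph{Two distributions.} At $v=\nabla\phi(x)$, consider the subspaces of $v^\perp$ given by
\[
F^s:=\ker(\Hess\phi+U(v)),\qquad F^u:=\ker(\Hess\phi-U(-v)).
\]
They intersect trivially. Their dimensions are upper semicontinuous and add up to $n-1$ on a dense set. So the dimensions add up to $n-1$ everywhere, and each of them is constant. Thus $F^s$ and $F^u$ are continuous complementary distributions on $\Sigma$.

Let $\xi(x)$ and $\zeta(x)$ be the forward and backward endpoints of the gradient line through $x$. A Lipschitz curve tangent to $F^s$ lifts under $\nabla\phi$ to a curve tangent to $E^s$. The flow contracts the length of the lift to zero, so $\xi$ is constant on the curve. Likewise, $\zeta$ is constant on curves tangent to $F^u$.

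If $F^u=0$, then $\xi$ is constant and $\phi=\phi_\xi$. If $F^s=0$, then $-\phi=\phi_\zeta$. From now on, suppose that both distributions are nonzero.

\step2 \emph{Local product structure.} Oriented geodesics correspond to pairs of distinct boundary points, and a limit of gradient lines is a gradient line. Hence $x\mapsto(\xi(x),\zeta(x))$ is a homeomorphism from $\Sigma$ onto a set $\Gamma$ that is closed in $\partial X\times\partial X$ minus the diagonal.

Any two points $x_1,x_2$ close enough to a given point of $\Sigma$ are joined by a curve tangent to $F^s$ followed by a curve tangent to $F^u$. To see this, choose coordinates $(a,b)$ centered at the given point. We can arrange that, on a box $\{|a|,|b|\le\delta\}$, the distributions are $\mathrm db=M_s\dd a$ and $\mathrm da=M_u\dd b$, with continuous matrices of norm at most $1/5$. Let $x_i=(a_i,b_i)$ lie in the box of half the size.

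Suppose first that the matrices are smooth, of norm at most $1/4$. Following $F^s$ from $x_1$ over the segment from $a_1$ to $a$ leads to a point $(a,b^*(a))$. Following $F^u$ from $x_2$ leads in the same way to a point $(a^*(b),b)$. The continuous map $(a,b)\mapsto(a^*(b),b^*(a))$ sends the box into itself. Its Brouwer fixed point gives the required curves. For continuous matrices, approximate uniformly by smooth ones and apply the Arzel\`a--Ascoli theorem.

The point where the two curves meet shows that
\begin{equation}\label{eq:local}
(\xi(x_1),\zeta(x_2))\in\Gamma\qquad\text{for nearby }x_1,x_2\in\Sigma,
\end{equation}
where ``nearby'' is uniform on compact subsets of $\Sigma$.

\step3 \emph{Global product structure.} Let $G(\xi,\zeta)$ be the constant value of $\phi_\xi+\phi_\zeta$ on the geodesic from $\zeta$ to $\xi$. It is twice the Gromov product, so it is continuous off the diagonal and tends to $\infty$ at the diagonal.

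On a gradient line ending at $\xi$, the Lipschitz function $\phi-\phi_\xi$ is constant. This constant depends only on $\xi$, since two such lines come arbitrarily close to each other. In the same way, the value of $\phi+\phi_\zeta$ depends only on $\zeta$. On $\Gamma$, the function $G$ is therefore the sum of a function of $\xi$ and a function of $\zeta$.

Let $\xi_s$ and $\zeta_t$, with $s,t\in[0,1]$, be paths such that all pairs $(\xi_s,\zeta_0)$ and $(\xi_0,\zeta_t)$ lie in $\Gamma$. We claim that
\[
\mathcal T:=\{(s,t):(\xi_s,\zeta_t)\in\Gamma\}
\]
is the whole square. On $\mathcal T$, the quantity
\[
G(\xi_s,\zeta_t)=G(\xi_s,\zeta_0)+G(\xi_0,\zeta_t)-G(\xi_0,\zeta_0)
\]
is bounded. These pairs stay away from the diagonal, so $\mathcal T$ is closed. By \eqref{eq:local} and compactness, if three corners of a small enough square lie in $\mathcal T$, then so does the fourth. Induction from the two axes shows that $\mathcal T$ contains every sufficiently fine grid. This proves the claim.

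Fix $(\xi_0,\zeta_0)\in\Gamma$. Let $I$ be the path component of $\xi_0$ in $\{\xi:(\xi,\zeta_0)\in\Gamma\}$, and let $I'$ be that of $\zeta_0$ in $\{\zeta:(\xi_0,\zeta)\in\Gamma\}$. The claim gives $I\times I'\subset\Gamma$. Applied at the other base points of $I\times I'$, it shows that a path in $\Gamma$ with one coordinate constant cannot leave $I\times I'$. By Step~2 and connectedness, finitely many such paths reach any point of $\Gamma$. Hence $\Gamma=I\times I'$.

Both $F^s$ and $F^u$ have nonconstant integral curves by Peano's theorem, so $I$ and $I'$ each contain at least two points. If $\zeta$ lies in the closure of $I'$, choose $\xi\in I$ different from $\zeta$. Since $\Gamma$ is closed off the diagonal, $(\xi,\zeta)\in\Gamma$, and so $\zeta\in I'$. Thus $I'$ is closed, and by symmetry so is $I$. Then $\Sigma\cong I\times I'$ is compact, a contradiction.\qed

\end{document}
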